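# Dynamic Mirror Functions Can Make Mirror Descent Ascent Optimal for Nonsmooth Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the choice of mirror functions can do for mirror descent ascent (MDA) on nonsmooth nonconvex-strongly-concave minimax problems with condition number $\kappa$. Whatever the mirror functions, an MDA player can move only if it improves its own linearized objective. We give a rule for choosing stepsizes and mirror functions under which MDA nevertheless finds an $\epsilon$-stationary point in $O(\sqrt\kappa\,\epsilon^{-2})$ iterations, plus an additive $\tilde O(\sqrt\kappa)$ term. This matches the first-order lower bound, in a stationarity measure that does not depend on the mirror functions. Every mirror function is a rank-one modification of the Euclidean one. For a smooth inner problem, we prove that mirror functions arbitrarily close to the Euclidean one already give the rate $\tilde O(\sqrt\kappa)$. Finally, we show that other nearly Euclidean mirror functions force $\Omega(\kappa^2\epsilon^{-2})$ iterations for all constant stepsizes.

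## 1 Introduction

Robust training, fair classification and many other learning tasks lead to the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)=f(x,y)+g(x)-h(y),\tag{1}$$

where $f$ is $L$-smooth, possibly nonconvex in $x$ and $\mu$-strongly concave in $y$, and $g,h$ are convex and possibly nonsmooth. Let $\kappa=L/\mu$.

Huang, Wu and Huang [1] proposed MDA for (1). Each player takes a mirror step from the current point, and the mirror functions may change at every iteration. They report a complexity of $O(\sqrt\kappa\epsilon^{-2})$, obtained in their Remark 2 by increasing the strong convexity $\rho$ of the mirror function together with the stepsize. However, multiplying a mirror function and its stepsize by the same factor leaves the iterates unchanged and divides their gradient mapping by that factor. The gain thus comes from the stationarity measure, and a natural question remains:

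*Is there a choice of dynamic mirror functions for which MDA attains the complexity $O(\sqrt\kappa\epsilon^{-2})$ in a fixed stationarity measure?*

Known accelerated methods cannot simply be rewritten as MDA. They extrapolate in $y$ and pull $x$ back toward a proximal center. Both moves can worsen the player's linearized objective, which no mirror step can do.

Table 1: Leading term of the gradient complexity of representative deterministic methods.

| Algorithm | Reference | General $g,h$ | Only MDA steps | Complexity |
|---|---|---|---|---|
| GDA | [2] | No | Yes | $O(\kappa^2\epsilon^{-2})$ |
| PAGDA | [3] | Yes | Yes | $O(\kappa^2\epsilon^{-2})$ |
| MAPGDA | [4] | Yes | No | $\tilde O(\kappa^{3/2}\epsilon^{-2})$ |
| Smoothed GDA | [5] | No | No | $O(\kappa\epsilon^{-2})$ |
| Minimax-PPA, Catalyst | [6, 7] | No | No | $\tilde O(\sqrt\kappa\epsilon^{-2})$ |
| Steered MDA | Ours | Yes | Yes | $O(\sqrt\kappa\epsilon^{-2})$ |
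| Lower bound | [7, 8] | | | $\Omega(\sqrt\kappa\epsilon^{-2})$ |

We make three contributions.

1) We answer the question affirmatively. Our **steered MDA** attains the optimal complexity for the nonsmooth problem (1).

2) We show that for a smooth inner problem, mirror functions of **any fixed condition number above 1** give acceleration, up to a logarithm.

3) We show that the mirror functions **must be chosen with care**. No constant stepsizes guarantee a rate better than $\kappa^2\epsilon^{-2}$ for all nearly Euclidean mirror functions.

## 2 Related Works

### 2.1 Minimax Optimization Methods

Gradient descent ascent and its proximal versions were analyzed in [2, 3, 10], and lower bounds for constant stepsizes appear in [11]. Faster methods use extrapolation or proximal regularization [4, 5, 6, 7]. The oracle complexity of unrestricted first-order methods is studied in [7, 8, 9]. Our contribution is to attain it within the MDA update. For convex-concave problems, Shugart and Altschuler [12] make descent ascent converge with negative stepsizes, which MDA excludes.

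### 2.2 Mirror Descent Methods

With the Euclidean mirror function, the silver stepsizes minimize a strongly convex function in $O(\kappa^{0.787}\log(1/\varepsilon))$ steps [13], and the silver rate is sharp for prescribed schedules [14]. Rank-one proximal metrics were used in [15]. The correspondence between the angle of a step and the condition number of a metric is known; see [16].

Our ascent rule builds on Nesterov's estimate sequences in the form of [17]. Replacing an exact extrapolation by a sign condition is related to [18, 19]. Averaging the responses of $x$ against an accelerated $y$ comes from [20], and minimization over balls is used as a primitive in [21].

## 3 Preliminaries

### 3.1 Notations

$\mathcal X$ and $\mathcal Y$ are Euclidean spaces, and constraints are included in $g$ and $h$. The closed ball with center $c$ and radius $r$ is $\mathbb B(c,r)$. Let $\Phi(x)=\max_y\{f(x,y)-h(y)\}$, with maximizer $y^*(x)$, and put

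$$P=\Phi+g,\qquad \operatorname{gap}(x,y)=\Phi(x)-f(x,y)+h(y).$$

A point $x$ is **$\epsilon$-stationary** if $\operatorname{dist}(0,\nabla\Phi(x)+\partial g(x))\le\epsilon$. By monotonicity of $\partial g$, the gradient mapping of [1] then has norm at most $\epsilon/\rho$, for every stepsize and every $\rho$-strongly convex mirror function.

### 3.2 Standard Mirror Descent Ascent Method

With $D_\psi$ the Bregman divergence of $\psi$, an MDA iteration at $(x,y)$ is

$$\begin{aligned}x^+&=\arg\min_u\Big\{\langle\nabla_xf(x,y),u\rangle+g(u)+\tfrac1\gamma D_\psi(u,x)\Big\},\\ y^+&=\arg\max_u\Big\{\langle\nabla_yf(x,y),u\rangle-h(u)-\tfrac1\lambda D_\phi(u,y)\Big\}.\end{aligned}\tag{2}$$

This is Algorithm 1 of [1] with $\eta=1$. A *mirror rule* chooses $(\gamma,\psi,\lambda,\phi)$ from the gradients at the current and past iterates. We allow a zero stepsize, meaning that the player stays put, so that the updates can alternate.

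Let $m(u)=\langle\nabla_xf(x,y),u\rangle+g(u)$. If $x^+\ne x$, the optimality condition gives

$$\langle s,x-x^+\rangle>0\quad\text{for some }s\in\partial m(x^+),\tag{3}$$

and hence $m(x^+)<m(x)$. Conversely, Lemma 2 turns any move satisfying (3) into a mirror step, with an explicit stepsize and mirror function. The same holds for $y$. We therefore describe our rules by their moves.

### 3.3 Some Mild Assumptions

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz on the whole space $\mathcal X\times\mathcal Y$, and each $f(x,\cdot)$ is $\mu$-strongly concave.

**Assumption 2.** The functions $g,h$ are proper, closed and convex.

**Assumption 3.** At the initial point, $P(x^{\rm in})-\inf P\le\Delta$, and we know some $\xi\in\partial g(x^{\rm in})$ and $\xi'\in\partial h(y^{\rm in})$. We write $G=\|\nabla_xf+\xi\|+\|\nabla_yf-\xi'\|$ for the residual there.

## 4 Steered Mirror Descent Ascent Methods

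For the upper bounds we may decrease $\mu$ so that $\kappa\ge10^4$. Set

$$\alpha=\frac\mu2,\qquad\theta=\frac1{10\sqrt\kappa}\le10^{-3},\qquad\text{so that}\quad L\theta^2=\frac\alpha{50}.$$

### 4.1 The Ascent Rule

The actual iterate of the ascent player is $q_t$. The rule also remembers an anchor $y_{t-1}$ and an auxiliary vector $z_{t-1}$. Initially $q_1=y_0=z_0$, and round 0 counts as regular.

The rule tests whether a mirror step can reach a neighborhood of an extrapolated point. If so, it jumps there. If not, the failed test proves that a plain proximal step already makes accelerated progress.

---
**Algorithm 1** Ascent round $t$, at the point $(x_t,q_t)$

1. Put $w_t=\nabla_yf(x_t,q_t)$, $m_t(u)=h(u)-\langle w_t,u\rangle$ and
$$z_t'=\arg\min_u\Big\{\theta m_t(u)+\tfrac{\alpha\theta}2\|u-y_{t-1}\|^2+\tfrac{\alpha(1-\theta)}2\|u-z_{t-1}\|^2\Big\}.$$
2. If round $t-1$ was regular and $z'_t\ne y_{t-1}$, run the following test. Put $p=y_{t-1}+\theta(z_t'-y_{t-1})$. Let $\tilde y$ minimize $m_t$ over $\mathbb B(p,\sqrt\theta\|p-y_{t-1}\|)$, and take $\tilde s\in\partial m_t(\tilde y)$ with $-\tilde s$ in the normal cone of this ball. The round is a *jump* if $\langle\tilde s,p-y_{t-1}\rangle<0$. In all other cases it is *regular*.
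3. **Jump:** move to $q_{t+1}=\tilde y$, and set $(y_t,z_t,\theta_t)=(y_{t-1},z_{t-1},0)$.
4. **Regular:** move to $q_{t+1}=y_t=\arg\min_u\{m_t(u)+L\|u-q_t\|^2\}$, and set $(z_t,\theta_t)=(z_t',\theta)$.
---

Two consecutive rounds are never both jumps. The procedure $\mathrm{Solve}(\varsigma)$ holds $x$ fixed and runs Algorithm 1 from the current $y$, until a regular round has $5\kappa L\|y_t-q_t\|^2\le\varsigma$.

### 4.2 The Steered MDA Algorithm

For a closed convex set $\mathcal C$ with $x\in\operatorname{int}\mathcal C\cap\operatorname{dom}g$, define

$$x^+=\mathcal T_{\mathcal C}(x,v)=\arg\min_{u\in\mathcal C}\Big\{\langle v,u\rangle+g(u)+\tfrac L2\|u-x\|^2\Big\}.$$

There are $\xi^+\in\partial g(x^+)$ and a vector $n$ in the normal cone of $\mathcal C$ at $x^+$ with

$$v+\xi^+=L(x-x^+)-n.\tag{4}$$

We take $\mathcal C$ to be a slowly moving ball. Its curvature stabilizes the descent player as a proximal term would, while condition (3) still holds.

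---
**Algorithm 2** A stage with parameters $(\sigma,R,\delta)$

1. **Input:** the current $x_0$ and a subgradient $\xi_0\in\partial g(x_0)$. Put $E=\sigma R$, $\beta=\delta\theta$ and $W=\beta E/4$.
2. Run $\mathrm{Solve}(W)$ to reach $y_0$. Put $q_1=z_0=y_0$, $c_1=\bar x=x_0$ and $s_0=\nabla_xf(x_0,y_0)+\xi_0$.
3. **For** $t=1,2,\dots$, **while** $\|s_{t-1}\|>\sigma$:
   - Put $r_1=W/(2\|s_0\|)$, and for $t\ge2$ put $r_t^2=(1-\beta_{t-1})^2r_{t-1}^2+Wr_{t-1}/\|s_{t-1}\|$.
   - Move to $x_t=\mathcal T_{\mathbb B(c_t,r_t)}(x_{t-1},\nabla_xf(x_{t-1},q_t))$. Take $\xi_t=\xi^+$ and $s_t=-n$ from (4).
   - Perform ascent round $t$. If it is a jump and $\|s_t\|\le\sigma$, stay at $y_t$ instead of moving.
   - Put $\beta_t=\delta\theta_t$, $c_{t+1}=c_t+\beta_t(x_t-c_t)$ and $\bar x\leftarrow\bar x+\theta_t(x_t-\bar x)$.
4. **Return step.** Let $x_T$ be the last point. Run $\mathrm{Solve}(\mu R^2/2)$, and let $v$ be $\nabla_xf$ at the resulting point. Move to $x^+=\mathcal T_{\mathcal C}(x_T,v)$, where $\mathcal C=[x_T,\bar x]+\mathbb B(0,R/\kappa)$. Pass $(x^+,\xi^+)$ to the next stage.
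---

Let $J=\lceil\log_2\kappa\rceil$, and let $c_0>0$ be a small absolute constant. Steered MDA runs stages $j=0,\dots,J$ with

$$\begin{gathered}\delta_0=\delta_1=2^{-10},\qquad\delta_j=2^{-10}/J\quad(j\ge2),\qquad R_0=c_0\epsilon/L,\qquad\sigma_0=\epsilon/8,\\ R_j=2^{-j}R_0/J^2,\qquad\sigma_j=\sigma_{j-1}/(1-512\delta_j)\quad(j\ge1).\end{gathered}\tag{5}$$

It outputs the point $x_T$ of the last stage and omits that stage's return step. Stage 0 does the main work, and the later stages refine its output.

## 5 Convergence Analysis

The proofs are in the supplementary materials.

### 5.1 Convergence Analysis of the Steered MDA Algorithm

**Theorem 1.** *Under Assumptions 1–3, every move of steered MDA is a step (2) with a mirror function of the form $\frac12\|u\|^2+\frac12\langle a,u\rangle^2$. The method stops at an $\epsilon$-stationary iterate after*

$$O\Big(\sqrt\kappa\,\frac{L\Delta}{\epsilon^2}+\sqrt\kappa\,\log^3(2\kappa)+\sqrt\kappa\,\log\Big(2+\frac G\epsilon\Big)\Big)$$

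*iterations. The Hessians of the mirror functions have condition number $O(\sqrt\kappa\log(2\kappa))$, except in the $J$ return steps, where it is $O(\kappa^2)$.*

**Remark 1.** When $g=h=0$, linear-span methods need $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$ gradient evaluations [7, 8]. Thus Theorem 1 is optimal up to an absolute constant once $L\Delta/\epsilon^2$ exceeds the logarithmic terms. In particular, optimality does not require either player ever to worsen its own linearized objective.

**Remark 2.** The rule has memory and adaptive stepsizes, and it does not obey the short-step conditions of [1]. It evaluates $\nabla f$ only at the iterates and uses no values of $f$. As usual, we do not charge for convex subproblems involving only $g$ or $h$.

### 5.2 Convergence Analysis with Nearly Euclidean Mirror Functions

**Theorem 2.** *Under Assumption 1, let $h=0$, fix $x$, and let $1<\chi\le2$. There is a mirror rule with quadratic $\phi_t$ and $I\preceq\nabla^2\phi_t\preceq\chi I$ under which mirror ascent reduces $\operatorname{gap}(x,\cdot)$ by a factor $\varepsilon\in(0,1)$ in*

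$$O\big((\chi-1)^{-2}\sqrt\kappa\,\log(2\kappa)\log(2/\varepsilon)\big)\ \text{ steps.}$$

**Theorem 3.** *Let $\chi>1$, $\kappa\ge2$ and $L\Delta\ge4\epsilon^2$. For all constant stepsizes $\gamma,\lambda>0$, there are an instance with $g=h=0$, an initial point satisfying Assumption 3, and quadratic $\psi_t$ with $I\preceq\nabla^2\psi_t\preceq\chi I$, such that MDA with Euclidean $\phi_t$ has $\|\nabla\Phi(x_t)\|>\epsilon$ for all*

$$t\le\frac1{256}\Big(\frac{\chi-1}{\chi+1}\Big)^2\kappa^2\,\frac{L\Delta}{\epsilon^2}.$$

**Remark 3.** In Theorem 2, every step lies within a prescribed, arbitrarily small angle of the gradient, yet the exponent of $\kappa$ is $1/2$. Unlike the schedules in [13, 14], the rule is adaptive.

## 6 Conclusions

Suitably chosen dynamic mirror functions make MDA optimal for problem (1), while badly chosen ones force a factor $\kappa^2$. We do not know whether mirror functions of bounded condition number suffice for the full minimax problem. Our results are deterministic and theoretical, and the constants are not tuned.

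# A Supplementary Materials

Below, $C$ denotes an absolute constant that may change from line to line and does not depend on $c_0$. We begin with two lemmas.

**Lemma 1.** *(Proposition 1 of [10]; see also [3].) The map $y^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa L$-Lipschitz.*

We also use the following standard facts.

- The functions $F(\cdot,y)$, $\Phi$ and $P$ become convex after adding $\frac L2\|\cdot\|^2$.
- Strong concavity gives $\operatorname{gap}(x,y)\ge\frac\mu2\|y-y^*(x)\|^2$.
- The function $\operatorname{gap}(\cdot,y)$ is nonnegative and $3\kappa L$-smooth, so its square root is $\sqrt{2\kappa L}$-Lipschitz.

**Lemma 2.** *Let $m=\langle v,\cdot\rangle+g$ and $d=x-x^+\ne0$.*

*(a) Suppose a nonzero $s\in\partial m(x^+)$ makes an angle $\varphi<\pi/2$ with $d$. Put*

$$\chi=\frac{1+\sin\varphi}{1-\sin\varphi}\le\frac4{\cos^2\varphi}.$$

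*Then $x^+$ is the mirror step from $x$ with stepsize $\gamma=\sqrt\chi\|d\|/\|s\|$ and a mirror function $\frac12\|u\|^2+\frac12\langle a,u\rangle^2$ with $\|a\|^2=\chi-1$.*

*(b) Let $x^+=\mathcal T_{\mathcal C}(x,v)$, $s=v+\xi^+$ and $\omega\in(0,1]$. Then $\cos\varphi\ge\omega$ in each of the following cases:*

- *$\mathcal C=\mathbb B(c,r)$ and $\|x-c\|^2\le(1-\omega^2)r^2$;*
- *$\mathbb B(x,\omega r)\subset\mathcal C\subset\mathbb B(x,r)$.*

*Proof.* (a) If $\varphi=0$, take $a=0$. Otherwise let $e=\gamma s-d$. Since $\sqrt\chi\cos\varphi=1+\sin\varphi$, we have

$$\langle e,d\rangle=\sin\varphi\,\|d\|^2,\qquad\|e\|^2=(\chi-1)\sin\varphi\,\|d\|^2.$$

Take $a=e/\sqrt{\langle e,d\rangle}$. Then $(I+aa^\top)d=\gamma s$, which is the optimality condition of the mirror step.

(b) By (4), $s=Ld-n$, so it suffices to show $\langle-n,d\rangle\ge\omega\|n\|\|d\|$. In the first case, a nonzero $n$ is a positive multiple of $x^+-c$, which has norm $r$, and

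$$\langle x^+-c,x^+-x\rangle=\tfrac12\big(r^2-\|x-c\|^2+\|d\|^2\big)\ge\omega r\|d\|.$$

In the second case, $\langle n,x^+-x\rangle\ge\omega r\|n\|$ and $\|d\|\le r$. ∎

## A.1 Convergence Analysis of the Ascent Rule

Write $Z_t(u)=\frac\alpha2\|u-z_t\|^2$, $b_t=\|y_t-q_t\|$ and $d_t=\|x_t-x_{t-1}\|$.

**Lemma 3.** *Each move of Algorithm 1 is a mirror step of condition number at most $16/\theta$. For any sequence $x_t\in\operatorname{dom}g$ and any $u\in\operatorname{dom}h$,*

$$\begin{aligned}\theta_tF(x_t,u)+(1-\theta_t)F(x_t,y_{t-1})&+Z_t(u)-(1-\theta_t)Z_{t-1}(u)+N_t\\&\le F(x_t,y_t)-\tfrac L4b_t^2+Ld_t^2,\end{aligned}\tag{6}$$

*where $N_t=\max\{0,Z_t(y_t)-Z_t(y_{t-1})\}$.*

*Proof.* Write $y=y_{t-1}$ and $q=q_t$. A jump starts from $q=y$ and satisfies

$$\langle\tilde s,y-\tilde y\rangle\ge\langle\tilde s,p-\tilde y\rangle=\sqrt\theta\,\|\tilde s\|\|p-y\|\ge\tfrac{\sqrt\theta}2\|\tilde s\|\|y-\tilde y\|.$$

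So Lemma 2(a) applies, and (6) is trivial. A regular move is a Euclidean mirror step. It remains to prove (6) for a regular round.

Let $\hat F(u)=f(x_t,q)+\langle w_t,u-q\rangle+g(x_t)-h(u)$. Strong concavity gives

$$F(x_t,u)\le\hat F(u)-\alpha\|u-q\|^2\le\hat F(u)-\tfrac\alpha2\|u-y\|^2+\alpha\|q-y\|^2.$$

The function $Q(u)=\theta\hat F(u)-\frac{\alpha\theta}2\|u-y\|^2-(1-\theta)Z_{t-1}(u)$ is $\alpha$-strongly concave with maximizer $z_t$. Hence

$$\theta F(x_t,u)+Z_t(u)-(1-\theta)Z_{t-1}(u)\le Q(z_t)+\alpha\theta\|q-y\|^2.\tag{7}$$

With $\zeta=\|z_t-y\|$, we have $Q(z_t)\le\theta\hat F(z_t)-\frac{\alpha\theta}2\zeta^2$. By smoothness and the definition of $y_t$, every $\hat u$ satisfies

$$F(x_t,y_t)\ge\hat F(\hat u)-L\|\hat u-q\|^2+\tfrac L2b_t^2.\tag{8}$$

Put $B=\hat F(y)-F(x_t,y)\ge0$. We claim that some $\hat u$, with $\varrho=\|\hat u-q\|$, satisfies

$$\begin{gathered}\hat F(\hat u)\ge(1-\theta)\hat F(y)+\theta\hat F(z_t),\qquad\tfrac32L\varrho^2\le\tfrac3{50}\alpha\theta\zeta^2+\tfrac12B+Ld_t^2,\\ \|q-y\|\le\theta\zeta+\varrho,\qquad\|z_t-y_t\|\le\zeta+\varrho+b_t.\end{gathered}\tag{9}$$

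*Case 1: round $t-1$ was regular.* Then $q=y$. If $\zeta=0$, take $\hat u=y$. Otherwise the test failed. Since $z_t-p$ is a positive multiple of $p-y$,

$$m_t(z_t)-m_t(\tilde y)\ge\langle\tilde s,z_t-p\rangle+\langle\tilde s,p-\tilde y\rangle\ge0.$$

Thus $\hat F(\tilde y)\ge\hat F(z_t)$. Take $\hat u=y+\theta(\tilde y-y)$. Then $\varrho\le2\theta^2\zeta\le\theta^{3/2}\zeta$, and (9) follows from concavity of $\hat F$ and $L\theta^2=\alpha/50$.

*Case 2: round $t-1$ was a jump.* Take $\hat u=y+\theta(z_t-y)$. Only the bound on $\varrho$ needs proof. Nonexpansiveness of the proximal map gives

$$\theta\|z_t-z'_{t-1}\|\le\frac{\theta^2}\alpha\|w_t-w_{t-1}\|=\frac{\|w_t-w_{t-1}\|}{50L}.$$

Since $q$ lies in the test ball of round $t-1$, it follows that

$$\varrho\le\theta^{3/2}\zeta+\frac{\|w_t-w_{t-1}\|}{25L}.$$

Smoothness and concavity give $\|w_t-\nabla_yf(x_t,y)\|^2\le2LB$. As $w_{t-1}=\nabla_yf(x_{t-1},y)$, we get $\|w_t-w_{t-1}\|^2\le4LB+2L^2d_t^2$. This proves (9).

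The last two bounds in (9), together with $5\alpha/\theta=250L\theta\le L/4$, yield

$$\alpha\theta\|q-y\|^2\le\tfrac{\alpha\theta}8\zeta^2+\tfrac L4\varrho^2,\qquad N_t\le\tfrac{\alpha\theta}8\zeta^2+\tfrac L4(\varrho^2+b_t^2).$$

By (7)–(9), the left side of (6) is therefore at most

$$F(x_t,y_t)-\tfrac L4b_t^2-(1-\theta)B-\tfrac{\alpha\theta}4\zeta^2+\tfrac32L\varrho^2.$$

The bound on $\varrho$ in (9) finishes the proof. ∎

**Lemma 4.** *Started at $y$, $\mathrm{Solve}(\varsigma)$ reaches gap at most $\varsigma$ in $O(\sqrt\kappa\log(2+\kappa\operatorname{gap}(x,y)/\varsigma))$ steps.*

*Proof.* Let $\Psi_t=\operatorname{gap}(x,y_t)+Z_t(y^*(x))$. Then $\Psi_0\le\frac32\operatorname{gap}(x,y)$, and (6) gives $\Psi_t+\frac L4b_t^2\le(1-\theta_t)\Psi_{t-1}$. This bounds the stopping time. After a regular round, $F(x,\cdot)$ has a supergradient of norm at most $3Lb_t$ at $y_t$. So the gap is at most $\frac92\kappa Lb_t^2$. ∎

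## A.2 Convergence Analysis of the Steered MDA Algorithm

In Lemmas 5–7 we consider one stage with $\delta\le2^{-10}$ and $16LR\le\delta\sigma$. Set $b_0=d_0=r_0=0$, and define

$$\ell_t=F(x_t,y_t)-Ld_t^2-\tfrac L4b_t^2,\qquad k_t=Z_t(y_t),\qquad a_t=r_t\|s_t\|.$$

For $t\ge1$, either $s_t=0$, or $\|x_t-c_t\|=r_t$ and $s_t$ is a positive multiple of $c_t-x_t$.

**Lemma 5.** *All radii satisfy $r_t\le R$. For $t\ge0$ and all $x$,*

$$F(x,y_t)\ge\ell_t+\tfrac L8b_t^2+\langle s_t,x-x_t\rangle-4L\|x-x_t\|^2.\tag{10}$$

*In every executed round $t\ge1$, for all $u\in\operatorname{dom}h$,*

$$\theta_tF(x_t,u)+Z_t(u)-(1-\theta_t)Z_{t-1}(u)\le\ell_t-(1-\theta_t)\ell_{t-1}+W,\tag{11}$$

$$k_t-(1-\theta_t)k_{t-1}\le\ell_t-\ell_{t-1}+W.\tag{12}$$

*Proof.* We have $r_1\le\beta R/8$. If $r_t\le R$ and the loop continues, then $Wr_t/\|s_t\|\le\beta R^2/4$. Thus a regular round gives $r_{t+1}^2\le(1-3\beta/4)R^2$, and a single jump adds at most $\beta R^2/4$. Hence $r_t\le R$ throughout.

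By (4),

$$\nabla_xf(x_t,y_t)+\xi_t=s_t+e_t,\qquad\|e_t\|\le2Ld_t+Lb_t.\tag{13}$$

Now (10) follows from smoothness of $f$, convexity of $g$, and

$$\|e_t\|\|x-x_t\|\le Ld_t^2+\tfrac L8b_t^2+3L\|x-x_t\|^2.$$

Next we show that

$$\langle s_t,x_t-x_{t+1}\rangle\le W-8Ld_{t+1}^2.\tag{14}$$

For $t=0$, this holds because $\|s_0\|r_1+8Lr_1^2\le\frac32\|s_0\|r_1\le W$. For $t\ge1$, put $\nu=\|s_t\|/r_t\ge16L$. Then $s_t=\nu(c_{t+1}-x_t)/(1-\beta_t)$, so

$$\langle s_t,x_t-x_{t+1}\rangle=\frac{\nu\big(\|x_{t+1}-c_{t+1}\|^2-(1-\beta_t)^2r_t^2-d_{t+1}^2\big)}{2(1-\beta_t)}\le W-\frac\nu2d_{t+1}^2.$$

Combining (10) and (14) gives $F(x_t,y_{t-1})\ge\ell_{t-1}-W+4Ld_t^2$. The right side of (6) equals $\ell_t+2Ld_t^2$, so (11) follows. Taking $u=y_{t-1}$ in (6) and keeping $N_t$ gives (12). ∎

We next introduce two averages of the iterates. For $\tau\in\{\delta,1\}$, let $\pi_0^\tau$ be the unit mass at $x_0$. Obtain $\pi_t^\tau$ by multiplying $\pi_{t-1}^\tau$ by $1-\tau\theta_t$ and adding mass $\tau\theta_t$ at $x_t$. Define

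$$M_t^\tau=\sup_u\Big\{\int F(x,u)\,d\pi_t^\tau(x)+\tau Z_t(u)\Big\}.$$

Since $\operatorname{gap}(x_0,y_0)\le W$ and

$$Z_0(u)\le\tfrac\mu2\|u-y^*(x_0)\|^2+\tfrac\mu2\|y_0-y^*(x_0)\|^2,$$

we have $M_0^\tau\le\ell_0+2W$. Multiplying (11) by $\tau$ and using $Z_{t-1}\ge0$ gives

$$M_t^\tau\le(1-\tau\theta_t)M_{t-1}^\tau+\tau\theta_t\ell_{t-1}+\tau(\ell_t-\ell_{t-1}+W).\tag{15}$$

Because jumps are never consecutive, summing a geometric series shows that

$$V_0\le2W,\quad V_t\le(1-\tau\theta_t)V_{t-1}+W\quad\Longrightarrow\quad V_t\le\frac{3W}{\tau\theta}.\tag{16}$$

**Lemma 6.** *Each descent move in the loop is a mirror step of condition number at most $20/\beta$. Let $\Lambda=\log(8\|s_0\|/(\beta\sigma))$. If a round $T\ge4\Lambda/\beta$ is executed, then $c=c_{T+1}$ satisfies $\|c-x_0\|\le\beta RT$ and*

$$P(c)\le P(x_0)-(1-512\delta)\,\sigma\|c-x_0\|-\delta WT+E.\tag{17}$$

*Proof.* The measure $\pi_t^\delta$ has mean $c_{t+1}$. By induction its variance is at most $R^2$, since $\|x_t-c_t\|\le R$. Put $\Gamma_t=M_t^\delta-\ell_t$. Integrating (10) gives

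$$\Gamma_t\ge(1-\beta)a_t-8LR^2\ge(1-\beta)a_t-\delta E/2.\tag{18}$$

*Condition number.* Add $1-\delta$ times (12) to (15) with $\tau=\delta$. This yields

$$\Gamma_t+(1-\delta)k_t\le(1-\beta_t)\big(\Gamma_{t-1}+(1-\delta)k_{t-1}\big)+W.$$

As $k_0=0$, (16) gives $\Gamma_t\le3E/4$. So $a_t\le E$ by (18), and

$$1-\frac{\|x_t-c_{t+1}\|^2}{r_{t+1}^2}=\frac{W/a_t}{(1-\beta_t)^2+W/a_t}\ge\frac\beta5\qquad(t\ge1).$$

Lemma 2 now applies. It also applies to the first move, since $x_0=c_1$.

*Decrease of $P$.* Let $\Omega_t=M_t^\delta-\delta\ell_t$ and $A=\sum_{t=1}^T\beta_ta_{t-1}$. By (15), (18) and $\beta E=4W$,

$$\Omega_t\le\Omega_{t-1}-\beta_t\Gamma_{t-1}+\delta W\le\Omega_{t-1}-(1-\beta)\beta_ta_{t-1}+3\delta W.$$

Initially $\Omega_0\le(1-\delta)P(x_0)+2W$. Jensen's inequality gives $P(c)\le M_T^\delta+\frac L2R^2$, so

$$\Omega_T=(1-\delta)M_T^\delta+\delta\Gamma_T\ge(1-\delta)P(c)-\tfrac L2R^2-\tfrac12\delta^2E.$$

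Summing and dividing by $1-\delta$, we obtain

$$P(x_0)-P(c)\ge A-4\delta WT-E.\tag{19}$$

*Distance traveled.* We have $\|c-x_0\|\le\sum_t\beta_tr_t\le\beta RT$. Also $r_t\le r_{t-1}+W/(2\|s_{t-1}\|)$, which gives $\sigma r_t\le a_{t-1}+W/2$. Therefore

$$\sigma\|c-x_0\|\le A+\delta WT.\tag{20}$$

*Lower bound on $A$.* Call $t\in\{1,\dots,T-1\}$ small if $a_t\le E/64$. Since $r_{t+1}^2/r_t^2=(1-\beta_t)^2+W/a_t$, the logarithm of this ratio is at least $13\beta$ for small $t$, and at least $-3\beta$ otherwise. These logarithms sum to at most $2\log(R/r_1)=2\Lambda$. Hence at most $3T/16+\Lambda/(8\beta)$ indices are small.

At least $T/2-1$ of the rounds $2,\dots,T$ are regular, so

$$A\ge\frac W{16}\Big(\frac{5T}{16}-1-\frac\Lambda{8\beta}\Big)\ge\frac{WT}{64}.$$

By (19) and (20), we conclude that

$$P(x_0)-P(c)-(1-512\delta)\sigma\|c-x_0\|\ge(512-256-64)\delta A-E\ge\delta WT-E.\qquad∎$$

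**Lemma 7.** *When the loop stops at $(x_T,y_T)$, we have $\operatorname{gap}(x_T,y_T)\le C\kappa E$ and*

$$\|\nabla\Phi(x_T)+\xi_T\|\le\sigma+C\big(\kappa LR+\sqrt{\kappa LR\sigma}\big).\tag{21}$$

*The return step has condition number at most $64\kappa^2$. It satisfies $\|\nabla\Phi(x^+)+\xi^+\|\le C\kappa^2\sigma$ and*

$$P(x)\ge P(x^+)-CE-\sigma\|x-x^+\|-8L\|x-x^+\|^2\quad\text{for all }x.\tag{22}$$

*Proof.* The root mean square distance from $\pi_t^1$ to $c_{t+1}$ is at most $2R$. Indeed, a jump changes neither, and a regular round preserves the bound because $\sqrt{4(1-\theta)+\theta}+\beta\le2$. Thus $\pi_T^1$ has variance at most $4R^2$, and its mean $\bar x$ satisfies $\|\bar x-x_T\|\le3R$.

By (15) and (16) with $\tau=1$, we have $M_T^1-\ell_T\le3W/\theta$. Hence

$$P(\bar x)\le M_T^1+2LR^2\le\ell_T+\delta E.\tag{23}$$

Use (10) at $\bar x$, with $\|s_T\|\le\sigma$, to get $\operatorname{gap}(\bar x,y_T)+\frac L8b_T^2\le4E$. It follows that $\operatorname{gap}(x_T,y_T)\le C\kappa E$ and

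$$\|y_T-y^*(x_T)\|\le\sqrt{8E/\mu}+3\kappa R.$$

Together with (13) and $d_T\le2R$, this proves (21).

In the return step, $\|v-\nabla\Phi(x_T)\|\le LR$ and $\mathbb B(x_T,R/\kappa)\subset\mathcal C\subset\mathbb B(x_T,4R)$. So Lemma 2(b) applies with $\omega=1/(4\kappa)$. If $x^+\ne x_T$, this angle bound and monotonicity of $\partial g$ give

$$\|v+\xi^+\|\le4\kappa\|v+\xi_T\|\le C\kappa^2\sigma.$$

If $x^+=x_T$, then $v+\xi^+=0$. In both cases, the bound on $\nabla\Phi(x^+)+\xi^+$ follows from Lemma 1.

Since $\bar x\in\mathcal C$, (4) and weak convexity give

$$P(\bar x)\ge P(x^+)+\langle\nabla\Phi(x^+)-\nabla\Phi(x_T),\,\bar x-x^+\rangle-CLR^2.$$

Choose $x'\in[x_T,\bar x]$ within distance $R/\kappa$ of $x^+$. By Lemma 1, replacing $x^+$ by $x'$ changes the inner product by at most $CLR^2$. The vectors $x'-x_T$ and $\bar x-x'$ point in the same direction, so weak convexity gives

$$\langle\nabla\Phi(x')-\nabla\Phi(x_T),\bar x-x'\rangle\ge-L\|x'-x_T\|\|\bar x-x'\|.$$

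Hence $P(x^+)\le P(\bar x)+CLR^2\le\ell_T+CE$, by (23). Now (22) follows from (10), $P\ge F(\cdot,y_T)$ and $\|x^+-x_T\|\le4R$. ∎

**Proof of Theorem 1.** The schedule (5) has $\epsilon/8\le\sigma_j\le\epsilon/2$, and $16LR_j\le\delta_j\sigma_j$ for small $c_0$. The claims about the mirror functions follow from Lemmas 2, 3, 6 and 7. Since $\kappa LR_J\le c_0\epsilon$, (21) shows that the output is $\epsilon$-stationary. It remains to count the rounds, each of which takes two iterations of (2).

*Stage 0.* We have $\|y^{\rm in}-y^*(x^{\rm in})\|\le G/\mu$, so $\|s_0\|\le C\kappa(G+\epsilon)$. By (17), the number of rounds is at most

$$\max\Big\{\frac{4\Lambda}\beta,\ \frac{\Delta+E}{\delta W}\Big\}=O\Big(\sqrt\kappa\Big(\frac{L\Delta}{\epsilon^2}+J+\log\Big(2+\frac G\epsilon\Big)\Big)\Big).$$

*Stage $j\ge1$.* Lemma 7 for the preceding stage gives $\|s_0\|\le C\kappa^2\sigma_j$, so $\Lambda\le CJ$. Let $C_1$ be a large absolute constant. Suppose that the stage executes the first round $T$ for which

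$$N:=\beta T\ge C_1\Big(\frac{R_{j-1}}{\delta_jR_j}+J\Big).$$

Compare (17) with (22) of the preceding stage at $x=c$. The linear terms cancel, because $(1-512\delta_j)\sigma_j=\sigma_{j-1}$. We obtain

$$\tfrac14\delta_j\sigma_jR_jN\le C\epsilon R_{j-1}+8LR_j^2N^2.\tag{24}$$

For large $C_1$, the first term on the right is less than half of the left side. The ratio of the second term to the left side is at most

$$\frac{CC_1L}\epsilon\Big(\frac{R_{j-1}}{\delta_j^2}+\frac{JR_j}{\delta_j}\Big)\le CC_1c_0,$$

which is below $1/2$ for small $c_0$. This contradicts (24). So each stage $j\ge1$ has $O(\sqrt\kappa J^2)$ rounds.

*Calls to Solve.* The first call starts with gap at most $G^2/(2\mu)$. By Lemma 4, it costs $O(\sqrt\kappa(J+\log(2+G/\epsilon)))$ steps. Every later call starts with gap $O(\kappa\epsilon^2/L)$, by Lemma 7 and $\|x^+-x_T\|\le4R$. Its tolerance is at least $\kappa^{-O(1)}\epsilon^2/L$, so it costs $O(\sqrt\kappa J)$ steps.

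Adding these counts proves the theorem. ∎

## A.3 Convergence Analysis with Nearly Euclidean Mirror Functions

In this subsection, $\varphi\in(0,\pi/2)$ is defined by $\sin\varphi=(\chi-1)/(\chi+1)$.

**Proof of Theorem 2.** Write $F(u)=f(x,u)$. Start with $z=y$, and repeat the following cycle.

Put $\bar z=(1-\theta)z+\theta y$, $p=(1-\theta)y+\theta\bar z$ and $q=y$. Let $w=\nabla F(q)$ denote the current gradient. While

$$\langle w,p-q\rangle>0\quad\text{and}\quad\|p-q\|>\sqrt\theta\|p-y\|,$$

move $q$ to the point nearest to $p$ in the cone with apex $q$, axis $w$ and half-angle $\varphi$.

By Lemma 2(a), this is a mirror step of condition number at most $\chi$. The angle between $w$ and $p-q$ is acute, so the step multiplies $\|p-q\|$ by at most $\cos\varphi$. The loop therefore ends after $O((\chi-1)^{-2}\log\kappa)$ steps.

Finish the cycle by moving to $y^+=q+w/(2L)$ and setting $z^+=\bar z+(\theta/\alpha)w$. Put $\zeta=\|z-y\|$, and let $Z,Z^+$ be the quadratics centered at $z,z^+$. The derivation of (7) holds for any $q$. Computing the maximum of $Q$ and using $F(y)\le\hat F(y)$ gives

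$$\begin{aligned}\theta F(u)&+(1-\theta)F(y)+Z^+(u)-(1-\theta)Z(u)\\&\le F(q)+\langle w,p-q\rangle+\frac{\|w\|^2}{100L}-\frac{\alpha\theta(1-\theta)}2\zeta^2+\alpha\theta\|q-y\|^2.\end{aligned}$$

Here $\|q-y\|\le2\|p-y\|\le2\theta\zeta$. Either exit condition of the loop implies

$$\langle w,p-q\rangle\le\frac{\|w\|^2}{4L}+\frac{\alpha\theta}{50}\zeta^2.$$

So the right side is at most $F(q)+\frac3{8L}\|w\|^2\le F(y^+)$. Taking $u=y^*(x)$ shows that each cycle multiplies $\operatorname{gap}(x,y)+Z(y^*(x))$ by at most $1-\theta$. This quantity starts at no more than $\frac32\operatorname{gap}(x,y)$, which proves the theorem. ∎

**Proof of Theorem 3.** By scaling, assume $L=2$, so that $\mu=2/\kappa\le1$ and $\Delta\ge2\epsilon^2$. Put $\gamma'=\gamma/\sqrt\chi$. Identify $\mathbb R^2$ with $\mathbb C$, and for $\nu\in\{\mu,1\}$ consider

$$f(x,y)=\langle x,y\rangle-\tfrac\nu2\|y\|^2,\qquad\Phi(x)=\frac{\|x\|^2}{2\nu}.$$

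By Lemma 2(a), admissible mirror functions with stepsize $\gamma$ produce the iteration

$$x^+=x-\gamma'e^{i\varphi}y,\qquad y^+=y+\lambda(x-\nu y).$$

Its eigenvalues are $1+\zeta$, where $\zeta^2+\lambda\nu\zeta+\gamma'\lambda e^{i\varphi}=0$. Write the roots as $-a_1+ib$ and $-a_2-ib$. Then

$$a_1+a_2=\lambda\nu,\qquad a_1a_2+b^2=\gamma'\lambda\cos\varphi,\qquad b(a_1-a_2)=\gamma'\lambda\sin\varphi.$$

Suppose first that for one of the two values of $\nu$, some eigenvalue has modulus greater than 1. Its eigenvector has a nonzero $x$-component. Start on this eigenvector, scaled so that $\|x_1\|=2\nu\epsilon$. Then $\Phi(x_1)\le\Delta$, and $\|\nabla\Phi(x_t)\|\ge2\epsilon$ for every $t$.

Otherwise $a_1,a_2\in[0,2]$ for both values of $\nu$. With $\nu=1$, this gives $\lambda\le4$. With $\nu=\mu$, it gives $b^2\le\gamma'\lambda$ and $\gamma'\sin\varphi\le|b|\mu$. Hence

$$\gamma'\le\frac{4\mu^2}{\sin^2\varphi}.$$

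In this case take the scalar instance $f(x,y)=H(x)-\frac\mu2y^2$, where $H(x)=x^2$ for $|x|\le\epsilon$ and $H(x)=2\epsilon|x|-\epsilon^2$ otherwise. Use $\psi_t(x)=\frac{\sqrt\chi}2x^2$, and start with $H(x_1)=\Delta$.

On the linear part, each step lowers $H$ by $4\gamma'\epsilon^2$. Thus $|H'(x_t)|=2\epsilon$ for all $t\le\Delta/(8\gamma'\epsilon^2)$, and this number is at least $\sin^2\varphi\cdot\kappa^2L\Delta/(256\epsilon^2)$. ∎
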